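# Forwarding in Delay Tolerant Networks with Arbitrary Poisson Meeting Rates: Free Gossip Replaces Full Information up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a delay tolerant network loses because its nodes cannot see where the copies of a packet are. Pairs of $K$ nodes meet according to independent Poisson processes with arbitrary known rates. The packet must reach a given fraction of a set of destinations, and the cost is the expected delay plus a multiple of the expected number of copies. Clocks are synchronized, and nodes exchange control information free of charge, but only when they meet. We prove that every such network has a distributed protocol whose cost is within a factor $(\log K)^{O(1)}$ of the optimum for a controller that sees the whole network. The factor depends neither on the rates nor on the number of hops. This is an existence result, and we do not claim that the protocol can be computed efficiently. We also give two lower bounds, on instances where any one destination must be reached. A factor of order $\sqrt{\log K/\log\log K}$ can be unavoidable, and the loss can be polynomial in $K$ if only carriers of the packet may hold control information.

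## I. Introduction

In a *delay tolerant network* (DTN), mobile nodes exchange data only when they happen to meet, and a packet travels by being copied from node to node. More copies bring it to its destinations sooner, but each copy uses energy. Whether another copy is worth making depends on where the existing copies are. A node cannot observe this, and news about the copies has to travel over the same random meetings as the packet.

We ask how much this lack of information costs. We compare the best policy of a controller that sees everything with the best protocol that the nodes can run themselves.

**Related work:** Neglia and Zhang [2] found the optimal full information policy for one destination when all pairs meet at the same rate. Singh, Altman, Kumar and Sundaresan [1] did so for several destinations. They also showed that a timer is asymptotically optimal when a positive fraction of the nodes are sources. They identified closed loop control by nodes with different partial information as the difficult problem, and bypassed it through a fluid limit. Partial information is studied for two-hop relaying in [3]. These analyses rest on equal rates, which reduce the state to one or two counts.

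Measured meeting rates differ widely between pairs. For general rates, delay optimal *single copy* routing is understood, both centrally [4] and in a decentralized form [5]. Schemes with several copies, such as [6]–[8], are optimized within restricted classes of rules. Jain, Fall and Patra [9] compared levels of knowledge by simulation. We know of no published bound that compares distributed and full information multi-copy forwarding on every network. The closest result in spirit is that of Censor-Hillel et al. [10], who simulate neighborhood communication by gossip on every graph. There, nodes choose whom to call and copies are not charged. Like them, we use time reversal of gossip.

Our proofs also borrow size-biased paths [11], importance splitting [12], sequential sampling with unequal probabilities [13], and Khasminskii's exponential moment argument [14]. The lower bounds adapt the electrical bound on survival in trees [15]. We prove the forms that we need.

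**Our Contributions:** We consider independent Poisson meetings with arbitrary known rates, synchronized clocks, and free control messages at meetings. We show that any full information policy can be imitated by a distributed protocol that takes polylogarithmically more time and energy (Theorem 4.1). Consequently, the two optimal costs differ by at most a polylogarithmic factor on every network (Theorem 4.2). Theorem 5.1 shows that a power of $\log K$ is necessary in the worst case. It also shows that timers, copy budgets and all other rules whose control information stays with the carriers can lose a power of $K$.

To see the difficulty, suppose that a node hands the packet to many relays, in the hope that one of them will soon meet a useful next node. A controller lets exactly one relay pass the packet on. If the relays decide separately, the number that do so is roughly Poisson, and over many stages the packet either stalls or multiplies. The remedy is an election among the successful relays, but this meets two obstacles.

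First, the candidates may be unable to hear each other. We show that a packet can make only a few quick moves to places from which no quick reply is possible, because such moves multiply the size of a flood (Section IV). Second, elections occur inside the attempts of other elections, so a constant loss in each would compound. We construct elections that add only a vanishing fraction of time and energy at each depth (Section III).

## II. The System Model

There is a set $V$ of $K\ge2$ nodes. It contains $N_0\ge1$ sources, which have the packet at time $0$, and $M\ge 1$ destinations, none of which is a source. A node is *infected* once it has the packet, and *susceptible* before that.

*1) Mobility model:* Each unordered pair $\{u,v\}$ meets at the points of a Poisson process of rate $\lambda_{uv}\ge0$. These processes are independent. All nodes know the parameters and share a clock.

*2) Communication model:* At a meeting, an infected node may copy the packet to a susceptible one, at unit energy cost. Any two nodes that meet may also exchange control information in both directions at no cost. Control information cannot stand in for the packet. This idealizes a file that is much larger than the signalling.

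*3) Relaying model:* Infected nodes keep the packet. We distinguish three classes of policies, all possibly randomized.

- A *full information policy* may base each decision on the entire past of the network.
- A *distributed protocol* bases each decision on what the two meeting nodes have observed or been told.
- An *in-band protocol* is a distributed protocol in which a node neither stores nor sends control information before it is infected.

### A. The Forwarding Problem

Fix $\alpha\in(0,1]$ and $\gamma>0$. Let $\mathcal T_d$ be the time at which $M_\alpha=\lceil\alpha M\rceil$ destinations are infected, and let $\mathcal E_c$ be the number of copies ever made. The cost, as in [1], is
$$\mathbb E\{\mathcal T_d+\gamma\mathcal E_c\}.$$
Its infima over the three classes are $J^{\rm full}\le J^{\rm dist}\le J^{\rm in}$.

### B. Floods and Conventions

Let $F_t(u)$ be the set of nodes reached within time $t$ by a message that starts at $u$ and is passed on at every meeting. Let $p_t(u,v)=\mathbb P(v\in F_t(u))$, and let $d(u,v)\in[0,\infty]$ be the expected time to reach $v$. Time reversal shows that $p_t$ and $d$ are symmetric. Restarting the flood gives the triangle inequality for $d$. Together with Markov's inequality, it also gives
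$$p_{2k\,d(u,v)}(u,v)\ge1-2^{-k},\qquad p_t(u,v)\ge\tfrac12\ \Rightarrow\ d(u,v)\le2t. \tag{1}$$

In the upper bounds we assume that $K$ exceeds an absolute constant, since isolated nodes can be added. A quantity is *negligible* if it is $O(K^{-c})$ for every $c$, uniformly over networks and policies. We put
$$\Lambda=\lceil(\log_2K)^2\rceil,\qquad \delta=\frac1{8\Lambda^2},\qquad P=\Lambda^{11},\qquad b=\Lambda^{14}.$$

## III. A Branching Version of a Full Information Policy

Fix a full information policy and a time $T>0$. Let $S$ be the set of nodes infected by time $T$. In this section we turn the policy into an abstract process of tokens. Section IV runs that process on the network.

### A. Routes and Levels

Put $\Delta=T/K$ and $n=2K$. Suppose that $v\in S$ was infected at time $t_v$, at the end of a path of $i_v$ copies from a source. Let $\tau_v=\lceil t_v/\Delta\rceil+i_v$. This number is at most $n$ and increases strictly along the path. For each integer $t\in[\tau_v,n]$, form the sequence $(x_0,\dots,x_t)$, where $x_j$ is the last node $u$ on the path with $\tau_u\le j$. Let $\mathcal R$ be the random set of all these sequences.

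A *route* is a sequence $r$ with $m(r):=\mathbb P(r\in\mathcal R)>0$. Its length $|r|$ is its last index, and $x(r)$ is its last node. Routes form a forest under the prefix order, with one root for each source. The words *parent* and *child* refer to this forest. An *antichain* is a set of routes none of which is a prefix of another. Two facts will be used.

**(R1)** An antichain of routes with a common last node has at most one member in $\mathcal R$.

**(R2)** If $r'$ is a child of $r$, then $m(r')\le h_{x(r)x(r')}\,m(r)$, where $h_{uu}=1$ and $h_{uv}=1-e^{-\lambda_{uv}\Delta}$ for $u\ne v$.

The first holds because a node is infected only once. For the second, the event $r\in\mathcal R$ is decided when $x(r)$ is infected. If $x(r')\neq x(r)$, then $r'\in\mathcal R$ needs a later meeting of these two nodes in a time slot of length $\Delta$ determined by $r$.

Let $w(r)\in[1,K]$ be the expected number of members of $\mathcal R$ of length $n$ that extend $r$, given $r\in\mathcal R$. The *level* of $r$ is $\ell(r)=\lfloor\log_bw(r)\rfloor$. Levels lie between $0$ and $L:=\lfloor\log_bK\rfloor$, and $(L+1)^2\le\Lambda$. For $r'$ extending $r$, define
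$$\mu(r)=m(r)w(r)b^{-\ell(r)},\qquad a(r,r')=\frac{\mu(r')}{\mu(r)}\le b\,\frac{m(r')}{m(r)}. \tag{2}$$
The inequality holds because $m\le\mu\le bm$.

For $|r|<n$, the value of $mw$ at $r$ is the sum of its values at the children of $r$. Hence there is a Markov chain that starts at a root and moves from parent to child, called the *spine*, which passes from $r$ through $r'$ with probability
$$a(r,r')\,b^{\ell(r')-\ell(r)}. \tag{3}$$

### B. Owners and Clocks

Let $r'$ be a route that is not a root. Consider the longest run of consecutive prefixes, ending with the parent of $r'$, whose levels are at most $\ell(r')$.

- If the run is empty, $r'$ is a *descent*, and its *owner* $o(r')$ is its parent.
- Otherwise $r'$ is a *return*, and $o(r')$ is the last prefix of highest level in the run.

A return with the same level as its owner is a *successor*, and the pair $(o(r'),r')$ is then a *step*. Along a route, a *segment* is a maximal sequence of prefixes joined by steps. An *owner path* is a sequence of routes, each owned by the one before it. The *basin* $\mathcal B(r)$ consists of the proper extensions of $r$ along which the level stays below $\ell(r)$ after $r$.

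A *plan* specifies three things: a prefix-closed set of retained routes, a set of successors called *linked*, and a nonnegative integer *delay* for each linked successor. Under a plan, only retained routes are considered. Linked successors will be produced by elections.

Each route receives an integer *tick* $\theta(r)$. For a positive integer $e$, its *class* $c(e)$ is the exponent of $2$ in $e$. Roots have tick $0$. A route that is not linked has its parent's tick plus $\Lambda$. For a linked successor $r'$, add its delay as well, and then round up to the least integer $e$ such that
$$\Lambda2^{c(e)}\le e-\theta(o(r'))<\Lambda2^{c(e)+1}. \tag{4}$$
Thus slow steps end on a coarse grid of ticks. A plan is *admissible* if all ticks are at most $K^2$ and every segment has fewer than $\Lambda^3$ unlinked steps.

**Lemma 3.1.**

1. $\mathcal B(r)$ consists of the descents owned by $r$ and all routes on owner paths starting from them. Each route lies in at most $L$ basins.
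2. The returns owned by $r$ form an antichain. Their levels are at least $\ell(r)$, and their parents lie in $\{r\}\cup\mathcal B(r)$.
3. Under an admissible plan, an owner path splits into at most $\Lambda^4$ pieces, each using only linked steps.
4. Let $r'$ extend $r$, where $r$ is a root or lies in the same segment as $r'$. Then $\theta(r')-\theta(r)\le2\big(\Lambda(|r'|-|r|)+\omega\big)$, where $\omega$ is the sum of the delays after $r$ up to $r'$.

*Proof:* See Appendix A. ∎

### C. The Token Process

Fix an admissible plan. A *token* is a pair $(r,z)$, where $z\in[3/4,1]$ is its *share*. It sits at node $x(r)$ and acts at tick $\theta(r)$. To *emit* a child $r'$ with mean $\nu$ is to make $b^2$ independent trials with success probability $\nu/b^2$. Each success places an instance of $r'$ at $x(r')$.

Tokens are grouped into *chains*, and chains into *families*. A family started from $r$ begins with one chain, whose head is $r$. Each token $(r,z)$ of a family does three things, using fresh randomness.

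1. It emits each descent $r'$ that it owns with mean $z\,a(r,r')$. Every instance heads a new chain of the family.
2. It launches $P$ probes aimed at the returns that it owns and that are not linked. Each output is kept with probability $z/P$, and then heads a new chain of the family.
3. For each tick $e$ at which it owns linked successors, it launches $P$ probes aimed at those successors. Their outputs are candidates in its chain's election at tick $e$.

A *probe* launched by $r$ and aimed at a set $\mathcal A$ works as follows. It emits each child $r'\in\mathcal A$ of $r$ with mean $a(r,r')$. It also emits each descent $r'$ owned by $r$ with mean $a(r,r')/b$, and every such instance starts a *separate family*. Each token $(r'',z'')$ of these families, besides its usual actions, emits each of its children $r'\in\mathcal A$ with mean $z''b\,a(r'',r')$. The outputs are the instances of routes in $\mathcal A$ emitted in this way.

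A probe therefore explores the basin at $1/b$ of the normal intensity and makes up for it in the last hop. This is why elections are cheap.

A chain holds a probability measure $\pi$ on *items*. An item is either a linked successor of one of the chain's tokens or a dummy attached to such a token. The items with tick $e$ form *bucket* $e$, of class $c(e)$. The dummies form one more bucket, which has no class and is never due. One bucket is the *lead*. The chain starts with the birth of its head, with share $1$, and follows two rules.

**Birth of $(r,z)$.** Put mass $z\,a(r,r')$ on each linked successor $r'$ owned by $r$. By (3) this totals at most $z$. Put the remainder on a dummy. The *contenders* are the dummy bucket and those buckets that have just received mass and now have mass above $\delta$. Choose one contender with probability proportional to its mass. Scale it up to the total mass of the contenders, empty the other contenders, and make it the lead.

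**Election at tick $e$.** Suppose that bucket $e$ has mass $\pi_e>0$. The *pool* consists of bucket $e$, the lead, and all buckets of class below $c(e)$. Let $z$ be its mass.

- With probability $\pi_e/z$, choose $r'$ from bucket $e$ in proportion to $\pi$, empty the pool, and give birth to $(r',z)$.
- Otherwise, empty bucket $e$ and scale the rest of the pool up to mass $z$.

View a successful election as first moving the mass $z$ onto $r'$. Then every random choice above preserves the conditional expectation of $\pi$.

**Lemma 3.2.** The following hold in every chain.

1. At most $\Lambda^2$ future ticks can have nonempty buckets at any moment, and all shares lie in $[3/4,1]$.
2. In each election, $r'$ is born with probability $\kappa\beta(r')$. Here $\kappa\le1/\delta$, the measure $\beta$ has total mass at most $1$, and $\beta(r')\le2a(o(r'),r')$. Both $\kappa$ and $\beta$ are determined by the chain's past.
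3. Except with negligible probability, the following holds at every election. If $e$ is its tick, each item of bucket $e$ and the chain's latest token descend, by linked steps, from a common token of tick at least $e-5\Lambda^22^{c(e)}$.

*Proof:* See Appendix A. ∎

The winner of an election must actually be present at its node. Appendix B gives a rule that selects it from the outputs of the probes. With a tiny probability the rule instead *forges* a winner, so that the law above is exact.

For a function $y\ge0$ on routes, define its *potential*
$$\Phi(r)=y(r)+\sum_{r':\,o(r')=r}a(r,r')\Phi(r').$$
Call $y$ *small for $r$* if $\Phi\le1$ on all owner paths starting from $r$. For a family, let $X$ be the sum of $z\,y(r')$ over its tokens $(r',z)$. Let $X^+$ be the same sum with the tokens inside its probes included, to any depth.

**Proposition 3.1.** Consider a family started from any route $r$.

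1. Each election is forged with negligible conditional probability, given its chain's past.
2. $\mathbb EX=\Phi(r)$.
3. If $y$ is small for $r$, then $\mathbb E\exp(\Lambda^{-7}X^+)\le\exp(4\Lambda^{-7}\Phi(r))$.

*Proof:* See Appendix B. ∎

Two consequences follow, both counting the tokens inside probes. First, apply Jensen's inequality to part 3, with $y$ a small multiple of an indicator. This gives
$$\mathbb E\{\text{number of tokens with route }r'\}\le6\,a(r,r'). \tag{5}$$
In particular, the expected numbers of tokens, chains and elections are polynomial in $K$.

Second, let $y=1/b$ on an antichain with a common last node, and $y=0$ elsewhere. By (R1) and (2), $y$ is small, so $X^+\le\Lambda^8$ except with negligible probability. With the same exception,
$$\text{at most }\Lambda^{23}\text{ tokens have their routes in this antichain.} \tag{6}$$
This remains true when one family is started from every root, since the potentials of the roots then sum to at most $1$.

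## IV. Near Optimal Distributed Forwarding

### A. Carrying Out the Emissions

Give each tick a *round*, made of $\Lambda^{66}$ time slots of length $\Delta$. Routes with a given tick form an antichain. So, by (6), no node has more than $\Lambda^{23}$ tokens acting in one round, except with negligible probability.

A token launches at most $2\Lambda^{13}$ probes. Together with their first emissions, it makes at most $\Lambda^{42}$ trials toward any given node. Each trial between two nodes, in either direction, can therefore have its own slot.

By (R2) and (2), a trial from $u$ to $v\neq u$ has success probability at most $h_{uv}$. It can be carried out by requiring a meeting in its slot and the success of an independent coin. The packet is then copied if $v$ does not have it. A trial from a node to itself needs only the coin. Different trials are independent, as the token process requires.

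### B. Long Steps Are Rare

The next lemma is the geometric reason why elections can be held. It has no analogue for one-way meetings. Let $H=\lceil4\log_2K\rceil$.

**Lemma 4.1.** For every $\tau>0$ there is a function $\operatorname{rk}:V\to\{0,\dots,H\}$ such that, for every $u$,
$$\mathbb P\big(\exists v\in F_\tau(u):\ d(u,v)>\Lambda\tau\ \text{ and }\ \operatorname{rk}(v)\ge\operatorname{rk}(u)\big)<1-\tfrac1K.$$

*Proof:* See Appendix C. ∎

Put $R=2\Lambda^{70}\Delta$. The *distance* of a step $(r,r')$ is $d(x(r),x(r'))$. The step is *$j$-long* if its distance exceeds $2Rj$. Call a route of length $n$ *regular* if the following holds for every prefix $r$ and every power of two $j\le2n$: the segment of $r$ has fewer than $\Lambda^2$ $j$-long steps between lengths $|r|$ and $|r|+j$.

**Proposition 4.1.** From any root, the spine ends at a regular route except with negligible probability.

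*Proof:* See Appendix C. ∎

### C. The Protocol

We use the following plan.

- Retain the prefixes of regular routes.
- For a successor $r'$, let $r_1$ be the first route of its segment, and let $j$ be the least power of two with $j\ge|r'|-|r_1|$. Link $r'$ unless its step is $j$-long.
- The delay of a linked successor is the distance of its step divided by $\Delta$, rounded up.

In one *execution*, each source starts a family at its root. The round of each tick $e\geq1$ is preceded by a *pause* of length $\Lambda^42^{c(e)}\Delta$, during which only control information moves.

The node of a chain's latest token keeps the chain's state. In the first half of the pause, the candidates for tick $e$ flood their identities. The keeper then holds the election. In the second half it floods the result, and the winner, if there is one, takes over the state. Nothing is ever forged, and tokens beyond the capacity of a round are dropped.

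The protocol consists of $\Lambda^{39}$ independent executions, one after another.

**Theorem 4.1.** There is an absolute constant $C$ such that the following holds with $\rho=C(\log_2K)^C$. Take any network as in Section II, any full information policy and any $T>0$, and let $S$ be the set infected by time $T$. Then there is a distributed protocol that stops by time $\rho T$ and whose infected set $S'$ has these properties.

1. For every node $v$, $\mathbb P(v\in S')\le\rho\,\mathbb P(v\in S)+K^{-10}$.
2. For every $B\subseteq V$ and every integer $k$,
$$\mathbb P(|S\cap B|\ge k)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(|S'\cap B|\ge k)\ge1-K^{-10}.$$

*Proof:* See Appendix D. ∎

**Theorem 4.2.** There is an absolute constant $C$ such that, for every network as in Section II, every choice of sources and destinations, and all $\alpha$ and $\gamma$,
$$J^{\rm dist}\le C(\log_2K)^C\,J^{\rm full}.$$

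*Proof:* See Appendix D. ∎

**Remarks 4.1.** The protocol of Theorem 4.1 does not depend on $B$ or $k$. It covers unicast, anycast and multicast at once, and bounds the energy node by node. Theorem 4.2 also holds if, as in [1], all $M$ destinations must eventually receive the packet. On the other hand, the protocol uses the probabilities $m(r)$, which may be hard to compute, and our proof gives an exponent of several hundred. The theorems describe what information is needed. They do not supply a protocol ready for deployment.

## V. Lower Bounds

**Theorem 5.1.** There is a constant $c>0$ such that each of the following holds on arbitrarily large networks with one source and $M_\alpha=1$.

1. $J^{\rm dist}\ge c\sqrt{\log K/\log\log K}\;J^{\rm full}$.
2. $J^{\rm in}\ge c\,K^{1/38}J^{\rm full}$.

*Proof:* See Appendix E. ∎

Thus the worst case ratio $J^{\rm dist}/J^{\rm full}$ is $(\log K)^{\Theta(1)}$, while the worst case ratio $J^{\rm in}/J^{\rm full}$ is at least polynomial. The in-band class contains the timer of [1] and Spray and Wait [6].

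## VI. Conclusion

Under independent Poisson meetings with known rates, a common clock and free control messages, full information is worth at most a polylogarithmic factor on any network. Letting nodes without the packet carry control information is essential for this.

Several questions remain. The correct power of $\log K$ is unknown, and our lower bound does not cover a single destination or a fixed $\alpha$. It would also be useful to know how little control traffic suffices, and on which networks a comparable protocol can be computed efficiently.

## Appendix A: Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1:* The prefixes strictly between a return and its owner have levels below the owner's level. This gives part 2.

If $r'\in\mathcal B(r)$, the run that defines its owner cannot contain $r$. So either $r'$ is a descent owned by $r$, or $o(r')\in\mathcal B(r)$. Conversely, let $o(r')\in\mathcal B(r)$. If $\ell(r')\ge\ell(r)$, the run would contain $r$, whose level exceeds that of $o(r')$. This is impossible, so $r'\in\mathcal B(r)$. If two basins contain the same route, the longer of their two base routes lies in the basin of the shorter, so their levels differ. This proves part 1.

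By part 1, the descents on an owner path start from strictly decreasing levels, so there are at most $L$ of them. Between descents the level does not decrease, and it rises at most $L$ times. The path therefore meets at most $(L+1)^2\le\Lambda$ segments. Each splits into at most $\Lambda^3$ linked pieces, which proves part 3.

Suppose that a linked step lasts $D$ ticks before rounding, with $\Lambda2^c\le D<\Lambda2^{c+1}$. Ticks of class $c$ are spaced $2^{c+1}$ apart, so rounding adds at most $2^{c+1}+2^{c+2}\le6D/\Lambda$. Steps of one level cover disjoint stretches of the route, and contain roundings of lower levels only. Adding the roundings level by level multiplies the total by at most $(1+6/\Lambda)^{L+1}\le2$. This proves part 4. ∎

*Proof of Lemma 3.2:* By (4), at most $\Lambda$ future ticks of each class can have nonempty buckets, and there are at most $\Lambda$ classes.

Suppose that the lead is bucket $e$. It received mass at the latest birth, which was at least $\Lambda2^{c(e)}$ ticks before $e$. By (4), all buckets of lower class are due before $e$. So when the lead is due, it is the whole pool and a birth is certain.

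We claim that every bucket other than the lead has mass at most $2\delta$. The lead then has mass at least $3/4$. Suppose that this has held so far. A bucket of class $c$ that is not the lead is scaled up only at ticks of higher class. There are at most $\Lambda$ such ticks during its life, and each factor is at most $1+3\delta$. The product of these factors is at most $2$. The bucket had mass at most $\delta$ after it last received mass, so the claim follows. The dummy bucket is empty unless it is the lead. This proves part 1.

The same bound on the product gives $\pi(r')\le2a(o(r'),r')$ as long as the bucket of $r'$ has not been chosen as the lead. If the due bucket is not the lead, take $\beta=\pi$ on it and $\kappa=1/z$. If it is the lead, take for $\beta$ its measure just before it was chosen, and let $\kappa$ be the reciprocal of the total mass of $\beta$. This proves part 2.

For part 3, put $c=c(e)$ and $D=\Lambda2^{c+1}$. Let $r^*$ be the last token born at a tick of class above $c$, or the head if no token after the head qualifies. No older mass of class at most $c$ survived its birth. Hence the latest token and each item $r'$ of bucket $e$ descend from $r^*$ by steps lasting less than $D$ ticks. The latest token is at least as recent as $o(r')$, so its tick exceeds $e-D$.

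Suppose that these two lines separate before tick $e-(2\Lambda+2)D$. Let $\hat r$ be the first token after the separation on the line of $r'$. Both lines have a birth in every interval of $D$ ticks up to $e-D$. So after $\hat r$ is born, a birth outside its descendants is followed by a birth among them at least $\Lambda$ times.

The mass of the items attached to $\hat r$ and its descendants is a martingale in $[0,1]$. Just before the new lead is chosen, it is at most $1/4$ at a birth of the first kind and at least $3/4$ at a birth of the second kind. By optional stopping, $\Lambda$ such crossings have probability at most $3^{-\Lambda}$. A chain has at most $K^2+1$ births, and $(2\Lambda+2)D\le5\Lambda^22^c$. A union bound finishes the proof. ∎

## Appendix B: Proof of Proposition 3.1

For $0\le\xi<1/s$, put $\psi_s(\xi)=\xi/(1-s\xi)$. Then $\psi_s\circ\psi_{s'}=\psi_{s+s'}$ and $e^\xi-1\le\psi_1(\xi)$. For a random multiset $Z$ of routes, let $f(Z)$ be the sum of $f$ over $Z$. Call $Z$ *$s$-tame* if
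$$\mathbb Ee^{\xi f(Z)}\le\exp\big(\psi_s(\xi)\,\mathbb Ef(Z)\big)$$
for all $0\le f\le1$ and $0\le\xi<1/s$.

Independent trials give a $1$-tame multiset, and independent unions of $s$-tame multisets are $s$-tame. Suppose that each member $r'$ of an $s$-tame multiset $Z$ is kept independently with probability $q(r')\le\bar q$, giving $Z'$. Then $\mathbb Ee^{\xi f(Z')}\le\mathbb Ee^{\psi_1(\xi)(qf)(Z)}$. Applying tameness to $qf/\bar q$ shows that
$$Z'\text{ is }(1+s\bar q)\text{-tame.} \tag{7}$$

Let $g(r)\le\Lambda^4$ be the largest number of linked pieces on an owner path from $r$. Put $\sigma=\Lambda^5$. We prove parts 1 and 2 together with the bound
$$\mathbb Ee^{\xi X}\le\exp\big(\psi_{3g(r)}(\xi)\Phi(r)\big)\qquad\text{for }y\text{ small for }r. \tag{8}$$
The proof is by backward induction on $|r|$. Assume these statements for all longer routes.

**(a) Probes.** Consider a probe aimed at $\mathcal A$ and launched by a route $\bar r$ with $|\bar r|\ge|r|$. Let $0\le f\le1$. For $r''\in\mathcal B(\bar r)$, put
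$$y_f(r'')=b\sum a(r'',r')f(r'),$$
where the sum is over the children $r'\in\mathcal A$ of $r''$. Every member of the antichain $\mathcal A$ has a higher level than $r''$. By (3), the potential of $y_f$ is at most $1$ on the basin.

Average in turn over the last emissions, the families, and the first emissions. By (8) and Lemma 3.1, the output is $(3\Lambda^4+2)$-tame. By part 2, it contains each $r'\in\mathcal A$ on average $a(\bar r,r')$ times.

**(b) Elections.** Condition on the chain's past before tick $e$, and take $\kappa,\beta$ from Lemma 3.2. The probes for tick $e$ have not been used, so they keep their laws and their independence.

For $i\le P$, collect the outputs of the $i$th probe for tick $e$ of every token of the chain. Keep each instance of $r'$ with probability $\beta(r')/(2a(o(r'),r'))$, and call the result $Z_i$. These multisets are independent and identically distributed, with mean $\beta/2$. They are $\sigma$-tame by (7). Hence $\mathbb Ee^{|Z_i|/(2\sigma)}\le2$, and $\mathbb E\{|Z_i|;|Z_i|>\Lambda^7\}$ is negligible.

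If $|Z_i|\le\Lambda^7$, nominate at most one member of $Z_i$, each with probability $\Lambda^{-7}$. Let
$$\nu(r')=\mathbb E\{\text{multiplicity of }r'\text{ in }Z_i;\ |Z_i|\le\Lambda^7\},$$
and let $|\nu|$ be its total mass. Put $q=2\kappa|\nu|\le1$. Some $Z_i$ has a nominee with probability at least
$$1-e^{-\Lambda^4|\nu|}\ge1-e^{-\Lambda q}\ge(1-e^{-\Lambda})q.$$
Given that there is one, the first nominee has law $\nu/|\nu|$. By accepting it with a suitable probability, we elect $r'$ with probability exactly $(1-e^{-\Lambda})2\kappa\nu(r')$.

This is at most $\kappa\beta(r')$, and the total shortfall is negligible. When nobody is elected, forge a winner with the conditional probabilities that make up the shortfall. This defines the election rule and proves part 1.

**(c) The family.** Condition on the first chain. For each of its tokens $(\bar r,z)$, the new heads form a $2$-tame multiset, by (a), (7) and $P\ge\sigma$. Its mean is $z\,a(\bar r,\cdot)$ on the routes that $\bar r$ owns and that are not linked. These multisets are independent. Put
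$$U(\bar r)=\Phi(\bar r)-\sum_{r'\text{ linked},\ o(r')=\bar r}a(\bar r,r')\Phi(r'),$$
and let $A$ be the sum of $zU(\bar r)$ over the chain. By induction, the conditional mean of $X$ is $A$. The conditional mean of $e^{\xi X}$ is at most $e^{\phi A}$, where $\phi=\psi_{3g(r)-1}(\xi)$.

Let $Y=\int\Phi\,d\pi$, with $\Phi=0$ on dummies. Initially $Y=\Phi(r)$, and finally $Y=0$. Random choices preserve its conditional mean. A birth lowers $Y$ by $zU(\bar r)$ and raises the running value of $A$ by the same amount. So
$$A+Y\text{ is a martingale,} \tag{9}$$
which proves part 2.

If $y$ is small, then $Y\le1$. For $0\le t\le Y$ and $\chi=\psi_1(\phi)$,
$$\frac{1+\chi(Y-t)}{1+\chi Y}\le1-\frac{\chi t}{1+\chi}=1-\phi t\le e^{-\phi t}.$$
Therefore $e^{\phi A}(1+\chi Y)$ is a supermartingale, and $\mathbb Ee^{\phi A}\le1+\chi\Phi(r)$. This proves (8) and completes the induction. Note that the length of the chain has played no role.

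**(d) Tokens inside probes.** Let $y$ be small for $r$, and put
$$\Psi(\bar r)=\sum_{r'\in\mathcal B(\bar r)}a(\bar r,r')y(r'),\qquad \xi_l=2\Lambda^{-7}(1+1/\Lambda)^{-l}.$$
Define $X$ and $X^+$ for a probe by summing over the families that it starts. We claim that a probe launched by a route $\bar r$ of level at most $l$ satisfies
$$\mathbb Ee^{\xi_lX^+}\le\exp\big(4\xi_l\Psi(\bar r)/b\big). \tag{10}$$

For $l=0$ the basin is empty. For $l\ge1$, write $X^+=X+\sum_iX_i^+$, where $i$ runs over the probes launched by tokens of these families. Probe $i$ is launched by a route $r_i$ of level at most $l-1$. Put $c_i=4\Psi(r_i)/b$. Reveal these probes in order of launch, each in full when it is launched. Each uses fresh randomness, so the case $l-1$ of (10) gives
$$\mathbb E\exp\Big(\xi_{l-1}\sum_i(X_i^+-c_i)\Big)\le1. \tag{11}$$

A token launches at most $2\Lambda^{13}$ probes and has share at least $3/4$. Hence $X+\sum_ic_i\le X'$, where $X'$ is the sum $X$ formed with $y'=y+11\Psi/\Lambda$. Each route lies in at most $L$ basins, so the potential of $y'$ is at most $(1+11L/\Lambda)\Phi\le2\Phi$.

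Apply Hölder's inequality with exponents $1+1/\Lambda$ and $\Lambda+1$. By (11), and then by (8) for $y'/2$ averaged over the probe's first emissions,
$$\mathbb Ee^{\xi_lX^+}\le\Big(\mathbb Ee^{(\Lambda+1)\xi_lX'}\Big)^{1/(\Lambda+1)}\le\exp\left(\frac{\psi_\sigma\big(2(\Lambda+1)\xi_l\big)}{\Lambda+1}\cdot\frac{\Psi(\bar r)}b\right).$$
Since $2\sigma(\Lambda+1)\xi_l\le1/2$, this proves (10).

The same argument applies to the family started from $r$, with $l=L+1$ and with $\Phi(r)$ in place of $\Psi(\bar r)/b$. As $\xi_{L+1}\ge\Lambda^{-7}$, Jensen's inequality gives part 3. ∎

## Appendix C: Proofs of Lemma 4.1 and Proposition 4.1

*Proof of Lemma 4.1:* We first show that two floods driven by the same meetings satisfy
$$\mathbb P\big(F_t(v)\cap F_t(v')\ne\emptyset\big)\le p_{2t}(v,v'). \tag{12}$$
While the floods are disjoint, they absorb outside nodes at the same rates as two independent floods would. They collide at the total meeting rate between them, whereas independent floods collide at twice that rate. So the left side is at most the probability that independent floods intersect. Reversing time in the second flood shows that this probability equals $p_{2t}(v,v')$.

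Let $V_0=V$. Let $V_{i+1}$ be the set of nodes $u$ for which $F_\tau(u)$ meets
$$B_u=\{v\in V_i:d(u,v)>\Lambda\tau\}$$
with probability at least $1-1/K$. By induction, $V_{i+1}\subseteq V_i$. We claim that
$$\mathbb E\log_2|F_{2i\tau}(u)|\ge i/4\qquad\text{for }u\in V_i,\ i\le H+1. \tag{13}$$
This forces $V_{H+1}=\emptyset$. The function $\operatorname{rk}(u)=\max\{i:u\in V_i\}$ then has the required property.

The claim is trivial for $i=0$. Suppose that it holds for some $i\le H$. Let $u\in V_{i+1}$ and $t=2i\tau$. Flood from $u$ during $[0,\tau]$ and pick a reached node $v\in B_u$, if there is one. Do the same during $[\tau,2\tau]$ to pick $v'$. The picks are independent, and both exist with probability at least $1-2/K$.

Let $G$ and $G'$ be the floods from $v$ and $v'$ during $[2\tau,2\tau+t]$. Both lie in $F_{2\tau+t}(u)$, and
$$\log_2|G\cup G'|\ge\tfrac12\log_2|G|+\tfrac12\log_2|G'|+\mathbf 1\{G\cap G'=\emptyset\}.$$
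Fix $v'$. By (12), the probability that $v$ exists and the two floods intersect is at most
$$\mathbb E\{p_{2t}(v,v');\ v\text{ exists}\}\le p_{\tau+2t}(u,v').$$
This is below $1/2$ by (1), because $d(u,v')>\Lambda\tau\ge2(\tau+2t)$. Hence
$$\mathbb E\log_2|F_{2\tau+t}(u)|\ge\Big(1-\frac2K\Big)\Big(\frac i4+1\Big)-\frac12\ge\frac{i+1}4.\qquad∎$$

*Proof of Proposition 4.1:* Fix $j$, and apply Lemma 4.1 with $\tau=2\Lambda^{69}j\Delta$. Then $\Lambda\tau=Rj$.

Follow the spine from a route $r$. Its *exit* is the first later route $r'$ in the segment of $r$ with $d(x(r),x(r'))>Rj$, provided that $|r'|\le|r|+j$. Let $\mathcal A$ be the set of possible exits with $\operatorname{rk}(x(r'))\ge\operatorname{rk}(x(r))$. By (3), the spine exits in $\mathcal A$ with probability $q=\sum_{r'\in\mathcal A}a(r,r')$. We claim that $q\le2/\Lambda$.

Use an auxiliary plan that retains all routes, links all successors and has zero delays. It is admissible by Lemma 3.1. Start a family from $r$, and take $y=\mathbf 1_{\mathcal A}$. Stop the martingale (9) at the first birth in $\mathcal A$. It starts at $q$, is at most $1$ at such a birth, and ends at $0$ if there is none. So such a birth has probability at least $q$. By Lemma 3.1, it occurs within $2\Lambda j$ ticks.

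Now carry out this family on the network as in Section IV-A, with no pauses, and with an outside observer holding the elections. Unless a round overflows or a winner is forged, every token lies in the flood from $x(r)$. So within time $2\Lambda^{67}j\Delta$, this flood reaches the last node of some route in $\mathcal A$ with probability at least $q$ minus a negligible term.

If $q>2/\Lambda$, then $\Lambda^2$ independent repetitions, which take time $\tau$, succeed with probability at least $1-e^{-\Lambda}$. This contradicts Lemma 4.1 and proves the claim.

Consider the exit of $r$, then the exit of that exit, and so on. Among $H+1$ consecutive exits, one fails to lower the rank. So they all exist with probability at most $2(H+1)/\Lambda\le1/2$. Consequently $\Lambda^2\ge(H+1)\Lambda$ consecutive exits exist with probability at most $2^{-\Lambda}$.

By the triangle inequality, every $j$-long step of the segment between lengths $|r|$ and $|r|+j$ ends at one of these exits. A union bound over the prefixes of the spine and over $j$ completes the proof. ∎

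## Appendix D: Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1:* We analyze one execution and then repeat it.

**(a) Duration.** Consider a segment of a regular route whose first and last lengths differ by $h\ge1$. Each unlinked step is, for some power of two $j\le2n$, a $j$-long step within $j$ of the start of the segment. So there are fewer than $\Lambda^3$ unlinked steps.

Cutting the segment into windows of length $j$ shows that it has at most $(h/j+1)(\Lambda^2+1)$ $j$-long steps. Linked steps have distance at most $4Rh$. Summing over powers of two, their distances total at most
$$2Rh+\sum_{j\le2h}4Rj\,(h/j+1)(\Lambda^2+1)\le\Lambda^3Rh.$$
Segments of one level cover disjoint stretches. The delays along a retained route therefore total at most $\Lambda^{74}n$. By Lemma 3.1, all ticks are at most $E=\Lambda^{75}n\le K^2$, and the plan is admissible.

Since $\sum_{e\le E}2^{c(e)}\le E(\log_2E+1)$, the rounds and pauses of one execution take time at most $\Lambda^{142}T$.

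**(b) Agreement with the token process.** The distance of a linked step is at most $\Delta$ times its duration in ticks. By Lemma 3.2, each relevant candidate at tick $e$ is therefore within distance $10\Lambda^22^{c(e)}\Delta$ of its keeper, except with negligible probability.

By (1), a flood between two such nodes fails during half a pause with probability at most $2^{-\Lambda}$. Take a union bound over pairs of nodes and ticks. Overflows and forgeries also have negligible total probability, by (5), (6) and Proposition 3.1. So the execution can be coupled to agree with the token process except with negligible probability.

**(c) Energy.** Let $S_1$ be the set of nodes reached by one execution. A token with route $r$, together with the first emissions of its probes, emits a child $r'$ with total mean at most $2b\,a(r,r')$. By (5) and (2), the expected number of instances of $r'$ is at most $12b^2m(r')$.

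Let $v$ be a node that is not a source. The values $m(r')$ over routes that end at $v$ and whose parents do not sum to $\mathbb P(v\in S)$. Hence
$$\mathbb P(v\in S_1)\le12b^2\,\mathbb P(v\in S)+\text{negligible}. \tag{14}$$

**(d) Coverage.** Fix $B$ and $k\ge1$. In each realization of the full information policy, mark $\min(k,|S\cap B|)$ nodes of $S\cap B$. For $|r|=n$, put
$$y(r)=\frac{\mathbb P(r\in\mathcal R,\ x(r)\text{ is marked})}{k\,m(r)}\le\frac1k,$$
and put $y=0$ on shorter routes.

We have $\mu=m$ at length $n$, and $\mu\ge m$ everywhere. So $y$ is small, and the potentials of the roots sum to at most $1$. If all routes were retained, that sum would be at least $\mathbb E\min(k,|S\cap B|)/(kb)$. By (3) and Proposition 4.1, the irregular routes contribute a negligible amount.

Let $X$ be the corresponding sum over the families of the roots. Its mean is the sum of their potentials. Except with negligible probability, $X\le\Lambda^8$ by Proposition 3.1, and $X\le\Lambda^{23}|S_1\cap B|/k$ by (6). The exceptional event contributes negligibly to $\mathbb EX$, by the exponential moment bound. Therefore
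$$\mathbb E\min(k,|S_1\cap B|)\ge\Lambda^{-37}\,\mathbb E\min(k,|S\cap B|)-\text{negligible}. \tag{15}$$

**(e) Repetition.** Suppose that $\mathbb P(|S\cap B|\ge k)\ge1/2$. Let $W$ be the set reached by earlier executions, and suppose that the deficit $k'=k-|W\cap B|$ is positive. Apply (15) to $B\setminus W$ and $k'$. The next execution lowers the deficit by at least $\Lambda^{-37}k'/4$ on average.

After $\Lambda^{39}$ executions, the expected deficit is at most $Ke^{-\Lambda^2/4}$. This proves part 2. Part 1 follows from (14), and the total time is at most $\Lambda^{181}T$. ∎

*Proof of Theorem 4.2:* Take a full information policy of finite cost $J$. At least one copy is needed, so $J\ge\gamma$. Put $T=4J$. Each of the following events has probability at most $1/4$:

- $\mathcal T_d>T$;
- $\mathcal E_c>4J/\gamma$;
- some pair with $\lambda_{uv}<1/(2K^2T)$ meets during $[0,T]$.

Fix an infection forest that occurs with positive probability outside these events. It has at most $4J/\gamma$ edges. It connects $M_\alpha$ destinations to the sources through edges of rate at least $1/(2K^2T)$.

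Run the protocol of Theorem 4.1. After time $\rho T$, copy only along the edges of this forest. The first phase fails to reach $M_\alpha$ destinations with probability at most $K^{-10}$. The second phase reaches them in expected time at most $2K^3T$. Hence
$$\mathbb E\mathcal T_d\le\rho T+2K^{-7}T,\qquad \mathbb E\mathcal E_c\le\rho J/\gamma+1+4J/\gamma.$$
The cost is at most $(5\rho+6)J$.

If all destinations must eventually be served, the forest contains them all, so the same protocol applies. ∎

## Appendix E: Proof of Theorem 5.1

Let $D$ be a large even integer, and put $k=D^3$, $s=D^{12}$ and $\gamma=1/k$. Both networks have $D+1$ layers of *hubs*, with a layer of *relays* between consecutive ones. The source is a hub of the first layer. The destinations are the hubs of the last layer.

- *Tree network, for part 1.* The source is the root. Each hub outside the last layer has $s$ relay children, each met at rate $k/s$. Each relay has $s$ hub children, each met at rate $1/(ks)$. Here $\log K=\Theta(D\log D)$.
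- *Layered network, for part 2.* Hub layers have $s$ nodes and relay layers have $k^2s$ nodes. Every pair in adjacent layers meets at rate $1/(ks)$. Here $K\le2D^{19}$.

A controller can let the current hub infect $k$ relays of the next layer, and then allow only the first meeting of one of them with a hub of the following layer. Each stage takes expected time at most $3$ and uses $k+1$ copies. So $J^{\rm full}\le5D$.

It suffices to show that a protocol of the relevant class, with cost $J\le D^{3/2}$, has $J=\Omega(D^{3/2})$. Put $T=4J$.

**(a) Reduction to independent branches.** In the tree, suppress all meetings between two infected nodes. Each newly infected node is then cut off, with its subtree, from the rest of the network. This changes the process before time $T$ with probability at most $kJ\cdot Tk/s=O(D^{-3})$.

In the layered network, let each copy create a new particle with its own meeting processes, to which every other node appears susceptible. For an in-band protocol, this agrees with the true process until two carriers meet. By Markov's inequality, there are more than $D^6$ carriers with probability $O(D^{-3/2})$. Before that happens, two carriers meet by time $T$ with probability at most $D^{12}T/(ks)=O(D^{-3/2})$.

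In both modified processes, the branch of a new carrier evolves independently of the rest, given its initial state and any shared randomness. A relay meets hubs at total rate at most $2/k$.

**(b) A bound on survival.** The *generation* of a hub is the number of relay-to-hub copies on its line. Delivery by time $T$ requires a hub of generation $D$ by then. Call this *success*. It has probability at least $1/2$ in the modified process.

A hub is *quick* if it is infected within time $2T/D$ of the relay that infects it. Mark each quick hub infected by time $T$ independently with probability $1-e^{-\varepsilon}$, where $\varepsilon=D^{-3}$. For a carrier, let $p$ and $u$ be the conditional probabilities, at its infection, that its branch contains a success and a mark, respectively.

For a hub of generation $g$, let $j$ be the positive part of $D/2$ minus the number of earlier quick hubs on its line. With $\eta=1+1/D$, we claim that
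$$u\ge\zeta(g,j)\,p,\qquad\text{where }\zeta(g,j)=\frac{\varepsilon j^2}{2\eta^{2(D-g)}}\le\frac1{8D}. \tag{16}$$

We use backward induction on $g$. A successful line has fewer than $D/2$ relay-to-hub copies that are not quick, so $j=0$ when $g=D$.

An inequality $u\ge\zeta p$ with $\zeta\le1$ passes to independent unions, because
$$1-\prod_i(1-\zeta p_i)\ge\zeta\Big(1-\prod_i(1-p_i)\Big).$$
It also passes to mixtures. It therefore passes from hubs to the relay that infects them, and from relays to a hub that is not quick.

Consider a quick hub with $j\ge1$, and condition on the initial states of the branches of its relays. Their success probabilities satisfy $p_i\le2T/k\le8D^{-3/2}$. With $t=\eta\sum_ip_i$, the conditional success probability satisfies
$$p\le1-e^{-t}\le\frac{t}{1+t/2}.$$
The Cauchy–Schwarz inequality gives $\big(1+(j-1)^2t/2\big)(1+t/2)\ge j^2t/2$. Hence
$$-\ln(1-u)\ge\varepsilon+\zeta(g+1,j-1)\sum_ip_i\ge\eta\,\zeta(g,j)\,p.$$
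The right side is at most $1/D$, so $u\ge\zeta(g,j)p$. Averaging proves (16).

**(c) Conclusion.** At the source, (16) gives $u\ge1/(120D)$. In the true process, each infected relay creates on average at most $(2/k)(2T/D)$ quick hubs, and on average at most $kJ$ relays are infected. Therefore
$$\frac1{120D}\le O(D^{-3/2})+\frac{16J^2}{D^4}.$$
So $J=\Omega(D^{3/2})$, and the ratio to $J^{\rm full}$ is $\Omega(\sqrt D)$. Expressing $D$ in terms of $K$ gives both parts. ∎
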